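# Entropy of normalized fractional Brownian increments as a function of the sampling grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the entropy of $n$ consecutive increments of fractional Brownian motion, each normalized to unit variance, can be when the sampling times are free. Equivalently, we look for the best constant in the determinant form of local nondeterminism. For $H<1/2$ and every $n$, and for $H>1/2$ and even $n$, we compute the minimum and show that it is attained only at equally spaced quantiles of a Cauchy distribution. For $H>1/2$ and odd $n$ we obtain upper and lower bounds whose difference tends to zero. For every $H$, the entropy per increment is never below the entropy rate of fractional Gaussian noise, and we find the infimum of the entropy up to $o(1)$. We also improve a known bound for the large deviation constant of local time and give sharp bounds for simpler functionals of the correlation matrix.

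*Mathematics Subject Classification.* 60G22, 60G15, 94A17, 15A45.

*Keywords.* Fractional Gaussian noise, entropy, entropy rate, innovation variance, local nondeterminism, reflection positivity.

## 1. Introduction

The entropy of a Gaussian vector with $n$ components of unit variance and correlation matrix $R$ equals
$$\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log\det R .$$
The second term is the loss of entropy caused by dependence.

Malyarenko, Mishura, Ralchenko and Shklyar [9] studied this quantity for fractional Gaussian noise $G^H$, the sequence of increments of fractional Brownian motion $B=B^H$ over the integer grid. They computed the entropy rate $\mathbf H_\infty(G^H)$, for which see also [3]. They also proved that the innovation variance $\sigma^2=\operatorname{var}[G^H_1\mid G^H_0,G^H_{-1},\dots]$ is at least
$$\sigma_H^2=\frac{\Gamma(\frac32-H)}{\Gamma(H+\frac12)\Gamma(2-2H)},$$
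and deduced a lower bound for the entropy.

The argument behind that bound does not need equal steps. For arbitrary $0=t_0<\dots<t_n$ it gives
$$\det\operatorname{cov}(B_{t_1},\dots,B_{t_n})\ge \sigma_H^{2(n-1)}\prod_{k=1}^n(t_k-t_{k-1})^{2H}. \tag{1.1}$$
This is a form of the local nondeterminism of Berman [1] and Pitt [10], a basic tool in the study of local times. The same constant $\sigma_H^2$ enters the large deviation bounds of Chen, Li, Rosiński and Shao [2]. We know of no better constant in the literature.

This raises a question. *Which grid gives the normalized increments the least entropy, and what is the best constant in (1.1)?*

For $H\neq1/2$ and $n=2$ the extremal grid is equidistant, but this is misleading. If $H<1/2$, or if $H>1/2$ and $n$ is even, we prove that the extremal grid is
$$t_j=-\cot\frac{\pi(j+1)}{n+2},\qquad j=0,\dots,n .$$
It is unique up to shift and scaling, and it does not depend on $H$. The minimum is an explicit trigonometric product. For $H>1/2$ and odd $n\ge3$ we do not determine the exact minimum, but we enclose it between two asymptotically equal bounds. This is enough to show, for all $H$ and $n$, that $\sigma_H^2$ in (1.1) can be replaced by $\sigma^2$, and that no larger number works for all $n$. The improvement is strict whenever $H\ne1/2$.

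The proof combines two symmetries. Projective invariance of fractional Brownian motion, and its reflection positivity for $H\le1/2$, are treated by Jorgensen, Neeb and Ólafsson [8]. Reflection inequalities as a way to find extremal configurations come from statistical mechanics [5, 6]. Frank and Lieb [4] combined them with conformal invariance to identify the optimizers of the Hardy–Littlewood–Sobolev inequality. We apply these ideas to a determinant, by means of an inequality of Hua [7].

Section 2 treats the extremal problem for fixed $n$. Section 3 deals with the limit $n\to\infty$, the best lower bound for the entropy, and local time. Section 4 considers simpler functionals of the correlation matrix, related to the alternative entropy functionals of [9]. Two known auxiliary inequalities are proved in the Appendix.

## 2. Entropy of normalized increments as a function of the grid

### 2.1. Normalized increments

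Let $H\in(0,1)$, and let $B$ be the centered Gaussian process on $\mathbb R$ with $\mathsf EB_sB_t=\frac12(|s|^{2H}+|t|^{2H}-|s-t|^{2H})$. For $a<b\le c<d$,
$$\begin{aligned}\mathsf E(B_b-B_a)(B_d-B_c)&=\tfrac12\bigl((d-a)^{2H}-(d-b)^{2H}-(c-a)^{2H}+(c-b)^{2H}\bigr)\\&=H(2H-1)\int_a^b\!\!\int_c^d(v-u)^{2H-2}\,dv\,du .\end{aligned}\tag{2.1}$$
We write $G_k=G_k^H=B_k-B_{k-1}$ and $\rho_k=\mathsf EG_1G_{k+1}$. For an interval $I=[a,b]$, put $X_I=(B_b-B_a)/(b-a)^H$.

A *grid with $n$ steps* is a sequence of nodes $\mathbf t=(t_0<\dots<t_n)$. Its steps are the intervals $[t_{k-1},t_k]$, with lengths $\Delta_k$ and normalized increments $X_k$. Let
$$R(\mathbf t)=\operatorname{cov}(X_1,\dots,X_n),\qquad D(\mathbf t)=\det R(\mathbf t),$$
with $D=1$ for $n=0$. The entropy of $(X_1,\dots,X_n)$ is
$$\mathbf H(\mathbf t)=\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log D(\mathbf t). \tag{2.2}$$
Passing from increments to their partial sums does not change a covariance determinant, so
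$$\det\operatorname{cov}(B_{t_1}-B_{t_0},\dots,B_{t_n}-B_{t_0})=D(\mathbf t)\prod_{k=1}^n\Delta_k^{2H}. \tag{2.3}$$
The function $D$ is invariant under shifts, dilations and reversal of the grid. We study
$$\kappa_n=\inf\{D(\mathbf t):\ \mathbf t\text{ has }n\text{ steps}\}.$$

Clearly $\kappa_0=\kappa_1=1$. In the Mandelbrot–van Ness representation
$$B_t=c_H\int_{\mathbb R}\bigl((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\bigr)dW_s, \tag{2.4}$$
the conditional variance of $X_k$ given the increments of $W$ before $t_{k-1}$ is $c_H^2/(2H)=\sigma_H^2$, as in [9, Theorem 3.1]. Since $D(\mathbf t)=\prod_k\operatorname{var}[X_k\mid X_1,\dots,X_{k-1}]$, this gives (1.1). In particular, $\kappa_n>0$.

If $H=1/2$, then $D\equiv1$. For the rest of this section we assume $H\ne1/2$ and put $\varepsilon=\operatorname{sign}(2H-1)$.

### 2.2. The Cauchy grid and inversion

Throughout, $N=n+2$ and $s_j=\sin(\pi j/N)$. The *Cauchy grid* $\mathbf c_n$ has the nodes $-\cot(\pi j/N)$, $1\le j\le N-1$. They are the quantiles of levels $j/N$ of the standard Cauchy distribution.

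**Lemma 2.1.** *We have $D(\mathbf c_n)=K_n$, where*
$$K_n=2^{-n}\prod_{k=0}^{N-1}\Biggl|\sum_{j=1}^{N-1}\Bigl(\frac{s_j}{s_1}\Bigr)^{2H}\cos\frac{2\pi jk}{N}\Biggr|. \tag{2.5}$$

*Proof.* Put $p_j=-\cot(\pi j/N)$, so that $|p_j-p_k|=s_{|j-k|}/(s_js_k)$. Let $M$ be the matrix with
$$M_{00}=0,\qquad M_{0j}=M_{j0}=1,\qquad M_{jk}=|p_j-p_k|^{2H},\qquad 1\le j,k\le N-1 .$$
By the Cayley–Menger formula for the points $B_{p_j}$ of $L^2(\Omega)$, the left-hand side of (2.3) equals $2^{-n}|\det M|$.

For each $j\ge1$, multiply row $j$ and column $j$ by $s_j^{2H}$. This turns $M$ into the circulant matrix $S=(s_{|j-k|}^{2H})_{j,k=0}^{N-1}$. Hence $\det M=\det S\prod_{j=1}^{N-1}s_j^{-4H}$. The product of the step lengths is
$$\prod_{j=1}^{N-2}\frac{s_1}{s_js_{j+1}}=s_1^N\prod_{j=1}^{N-1}s_j^{-2}.$$
Thus $D(\mathbf c_n)=2^{-n}s_1^{-2HN}|\det S|$. Writing $\det S$ as the product of its eigenvalues gives (2.5). ∎

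**Lemma 2.2 (Inversion).** *For a grid $\mathbf t$ with $n\ge1$ steps, let*
$$T\mathbf t=\Bigl(-\frac1{t_1-t_0},\dots,-\frac1{t_n-t_0},\,0\Bigr).$$
*Then $D(T\mathbf t)=D(\mathbf t)$.*

*Proof.* Assume $t_0=0$. For $s,t>0$ we have $\mathsf EB_{-1/s}B_{-1/t}=(st)^{-2H}\,\mathsf EB_sB_t$. So passing from $\mathbf t$ to $T\mathbf t$ multiplies the covariance determinant of the unnormalized increments by $\prod_{k=1}^nt_k^{-4H}$.

The step lengths of $T\mathbf t$ are $\Delta_k/(t_{k-1}t_k)$ for $2\le k\le n$, and $1/t_n$. Their product is $\prod_{k=1}^n\Delta_kt_k^{-2}$. The two factors cancel in (2.3). ∎

### 2.3. Reflection inequality

For $z\in[t_0,t_n]$, let $\mathbf t^-$ consist of the nodes $t_j\le z$ and their mirror images in $z$. Define $\mathbf t^+$ in the same way from the nodes $t_j\ge z$.

**Proposition 2.3.** *Suppose that $z$ is a node of $\mathbf t$, or that $H<1/2$ and $z$ is the midpoint of a step. Then*
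$$D(\mathbf t)^2\ge D(\mathbf t^-)\,D(\mathbf t^+).$$
*Equality holds only if $\mathbf t$ is symmetric about $z$.*

*Proof.* Assume $z=0$. Write the nonpositive nodes as $-a_p<\dots<-a_0$ and the nonnegative nodes as $b_0<\dots<b_q$. In both cases $a_0=b_0$. Put $I_j=[a_{j-1},a_j]$ and $J_k=[b_{k-1},b_k]$.

Let $\mathcal K$ be the $L^2$ space on $(0,\infty)$ with the measure $\frac{H|2H-1|}{\Gamma(2-2H)}\lambda^{-1-2H}d\lambda$. For $I=[a,b]\subset[0,\infty)$, the nonnegative function
$$\phi_I(\lambda)=\frac{e^{-a\lambda}-e^{-b\lambda}}{(b-a)^H}$$
belongs to $\mathcal K$. Substituting
$$(u+v)^{2H-2}=\frac1{\Gamma(2-2H)}\int_0^\infty e^{-\lambda(u+v)}\lambda^{1-2H}d\lambda$$
into (2.1), we get
$$\mathsf EX_{-I}X_J=\varepsilon\langle\phi_I,\phi_J\rangle,\qquad I,J\subset[0,\infty). \tag{2.6}$$
Also $\mathsf EX_{-I}X_{-J}=\mathsf EX_IX_J$, because $(-B_{-t})$ has the same law as $(B_t)$.

First, let $0$ be a node. We apply Lemma A.1 with $A_-=\operatorname{cov}(X_{I_1},\dots,X_{I_p})$ and $A_+=\operatorname{cov}(X_{J_1},\dots,X_{J_q})$. The columns of $P_-$ and $P_+$ are the coordinates of the $\phi_{I_j}$ and the $\phi_{J_k}$ in an orthonormal basis of their joint span. Up to the order of the variables, the matrices $M,M_-,M_+$ of that lemma are $R(\mathbf t),R(\mathbf t^-),R(\mathbf t^+)$. The inequality follows.

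Now let $H<1/2$ and let $0$ be a midpoint. All three grids contain the step $[-a_0,a_0]$. Call its normalized increment $Y$. Since $\operatorname{var}Y=1$, each of the three determinants equals the determinant of the conditional covariance matrix of the other increments given $Y$. Put $y_I=\mathsf EX_IY=\mathsf EX_{-I}Y$. Then
$$\operatorname{cov}[X_{-I},X_J\mid Y]=-\langle\phi_I,\phi_J\rangle-y_Iy_J=-\bigl\langle(\phi_I,y_I),(\phi_J,y_J)\bigr\rangle_{\mathcal K\oplus\mathbb R}. \tag{2.7}$$
Lemma A.1 applies again, now with conditional covariance matrices $A_\pm$ and the vectors $(\phi_I,y_I)$.

In either case, equality forces the $\phi_{I_j}$ and the $\phi_{J_k}$ to span the same subspace of $\mathcal K$. The first span consists of the sums $\sum_jx_je^{-a_j\lambda}$ with $\sum_jx_j=0$, and the second is described similarly. Distinct exponentials are linearly independent and $a_0=b_0$. Therefore $\{a_j\}=\{b_k\}$. ∎

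Call an integer $n\ge0$ *admissible* if $n$ is even or $H<1/2$. Put $\ell(n)=\log\kappa_n$. Let $L$ be the piecewise linear function on $[0,\infty)$ that interpolates $\ell$ at the admissible integers.

**Lemma 2.4.** *The function $L$ is concave, and $\ell(n)\ge L(n)$ for all $n$.*

*Proof.* Let $j\le2n$ be admissible. In Proposition 2.3, take $z=t_{j/2}$ if $j$ is even, and the midpoint of step number $(j+1)/2$ if $j$ is odd. The reflected grids have $j$ and $2n-j$ steps. Hence
$$2\ell(n)\ge\ell(j)+\ell(2n-j).$$
For $H<1/2$, the choice $j=n-1$ gives concavity. For $H>1/2$ and even $n$, the choice $j=n-2$ does. For $H>1/2$ and odd $n$, the choice $j=n-1$ gives $\ell(n)\ge L(n)$. ∎

### 2.4. The grid of minimal entropy

The set of grids is not compact, so we first exclude merging nodes.

**Lemma 2.5.** *If $n\ge2$ is admissible, then the infimum $\kappa_n$ is attained.*

*Proof.* We first show that it is attained whenever
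$$\ell(k)>\frac kn\,\ell(n)\qquad\text{for }1\le k<n. \tag{2.8}$$
Take a minimizing sequence with $t_0=0$ and $t_n=1$ along which all nodes converge. Call a step *short* if its length tends to zero, and *long* otherwise. There are $n_0\ge1$ long steps, and they converge to the steps of a grid. If there are no short steps, this grid is a minimizer.

Otherwise, divide the short steps into maximal runs of consecutive steps, of sizes $n_1,\dots,n_r$. If $I$ is short and $J$ is long, the first line of (2.1) gives
$$|\mathsf EX_IX_J|\le|J|^{-H}\bigl(|I|^H+2|I|^{1-H}\bigr)\to0 .$$
If $I$ and $J$ belong to different runs, a long step separates them. The second line of (2.1) then gives $\mathsf EX_IX_J=O(|I|^{1-H}|J|^{1-H})\to0$.

Thus, after reordering, $R(\mathbf t)$ differs by $o(1)$ from a block diagonal matrix. There is one block for the long steps and one for each run. All entries are bounded, so $\ell(n)\ge\sum_{i=0}^r\ell(n_i)$. Since $\sum_in_i=n$, this contradicts (2.8).

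It remains to check (2.8). For $n=2$ it holds because $\ell(1)=0$ and $\kappa_2\le1-\rho_1^2<1$. So $\kappa_2$ is attained. Applying Proposition 2.3 to a minimizer, with $z=t_0$, gives $2\ell(2)>\ell(4)$.

Consequently, $L$ is not linear on $[0,2]$ when $H<1/2$, and not linear on $[0,4]$ when $H>1/2$. For admissible $n\ge3$, the concave function $L$ therefore lies strictly above its chord on $(0,n)$. Hence $\ell(k)\ge L(k)>\frac kn\ell(n)$ for $1\le k<n$. ∎

**Theorem 2.6 (Minimal entropy).** *Let $H\ne1/2$ and $n\ge2$, and let $K_n$ be given by (2.5).*

*(i) Suppose that $H<1/2$ or that $n$ is even. Then $\kappa_n=K_n$, so every grid with $n$ steps satisfies*
$$\mathbf H(\mathbf t)\ge\frac n2\bigl(1+\log(2\pi)\bigr)+\frac12\log K_n .$$
*Equality holds if and only if $t_j=a-b\cot\frac{\pi(j+1)}{n+2}$, $0\le j\le n$, for some $a\in\mathbb R$ and $b>0$.*

*(ii) If $H>1/2$ and $n$ is odd, then $\sqrt{K_{n-1}K_{n+1}}\le\kappa_n\le K_n$.*

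*Proof.* (i) A minimizer $\mathbf t$ exists by Lemma 2.5. Let $z$ be its central node if $n$ is even, and the midpoint of its central step if $n$ is odd. Both reflected grids have $n$ steps, so
$$\kappa_n^2=D(\mathbf t)^2\ge D(\mathbf t^-)D(\mathbf t^+)\ge\kappa_n^2 .$$
By Proposition 2.3, every minimizer is symmetric. By Lemma 2.2, $T\mathbf t$ is a minimizer too, so it is also symmetric.

Consider the $N$ points $p_0=\infty$, $p_j=t_{j-1}$ $(1\le j\le N-1)$ of the projective line, with indices taken modulo $N$. The reflection $\alpha(x)=t_0+t_n-x$ satisfies $\alpha(p_j)=p_{-j}$. The map $x\mapsto-1/(x-t_0)$ sends $p_1$ to $\infty$, and sends $p_2,\dots,p_N$ to the nodes of $T\mathbf t$ in increasing order. Pulling back the symmetry of $T\mathbf t$ by this map, we obtain a real Möbius transformation $\beta$ with $\beta(p_j)=p_{2-j}$.

A Möbius transformation is determined by its values at three points. Hence $\alpha$ and $\beta$ generate a finite subgroup of $PGL_2(\mathbb R)$, the isometry group of the hyperbolic upper half-plane. A finite group of hyperbolic isometries has a fixed point. After shifting and dilating the grid, we may assume that this point is $i$.

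In the coordinate $x=-\cot\vartheta$, $\vartheta\in\mathbb R/\pi\mathbb Z$, the transformations fixing $i$ have the form $\vartheta\mapsto\pm\vartheta+\text{const}$. They preserve arc length. Let $\delta_j$ be the length of the arc between the neighbouring points $p_j$ and $p_{j+1}$. The maps $\alpha$ and $\beta$ give
$$\delta_j=\delta_{-j-1},\qquad\delta_j=\delta_{1-j}.$$
Thus $\delta_{j+2}=\delta_j$ and $\delta_1=\delta_0$, so all $\delta_j$ equal $\pi/N$. Since $p_0$ corresponds to $\vartheta=0$, the grid is $\mathbf c_n$. Lemma 2.1 gives the value.

(ii) The lower bound follows from Lemma 2.4 and (i). The upper bound follows from Lemma 2.1. ∎

**Remark 2.7.** For $H>1/2$, the two terms in the middle of (2.7) have opposite signs, and the argument for reflection in a midpoint fails. This is the only obstacle in case (ii). We expect that $\kappa_n=K_n$ there too, but have not proved it.

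### 2.5. Cases $n=2$, $n=3$ and $n=4$

For $n=2$ the Cauchy grid is equidistant, and $K_2=1-\rho_1^2=2^{2H}-2^{4H-2}$.

For $n=3$ its steps are in the ratio $\tau:1:\tau$, where $\tau=(1+\sqrt5)/2$, and
$$K_3=\tfrac14\bigl(1+\tau^{2H}\bigr)\bigl(3\tau^{2H}-\tau^{4H}-1\bigr)^2 .$$
At $H=1/4$ this gives $\kappa_3\approx0.815$, while the equidistant grid gives $0.818$. At $H=3/4$, part (ii) of the theorem gives $0.670<\kappa_3<0.674$, while the equidistant grid gives $0.677$.

For $n=4$ the extremal steps are in the ratio $2:1:1:2$, for every $H\ne1/2$.

## 3. Minimal entropy, entropy rate and innovation variance

### 3.1. Asymptotic behavior of the minimum

In this section $H\in(0,1)$ is arbitrary. Put
$$b_H=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi},\qquad Z(x)=\sum_{k\in\mathbb Z}|x+k|^{-1-2H}.$$
The spectral density of $G^H$ on $(0,1)$, whose Fourier coefficients are the $\rho_k$, is
$$\varphi(x)=\tfrac12b_H(2\pi)^{-2H}(2\sin\pi x)^2Z(x). \tag{3.1}$$
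By [9, Section 3.3 and Lemma 3.4], the innovation variance and the entropy rate are
$$\sigma^2=\tfrac12b_H(2\pi)^{-2H}\exp\int_0^1\log Z(x)\,dx,\qquad \mathbf H_\infty(G^H)=\frac{1+\log(2\pi)}2+\log\sigma. \tag{3.2}$$

**Lemma 3.1.** *As $n\to\infty$,*
$$K_n\sim C(H)\,\sigma^{2(n+2)},\qquad C(H)=\exp\Bigl(-\pi\int_{1/2}^H(1+2u)\cot(\pi u)\,du\Bigr).$$

*Proof.* We use the classical, absolutely convergent expansion
$$|2\sin\pi x|^{2H}=-b_H\sum_{m\in\mathbb Z}a_me^{2\pi imx},\qquad a_m=\frac{\Gamma(|m|-H)}{\Gamma(|m|+1+H)} .$$
Let $A_k=\sum_{m\equiv k\ (\mathrm{mod}\ N)}a_m$. The $k$th sum in (2.5) equals $-b_HN(2s_1)^{-2H}A_k$. Therefore
$$K_n=4\Bigl(\frac{b_H}2\Bigr)^N(2Ns_1)^{-2HN}\prod_{k=0}^{N-1}N^{1+2H}|A_k|. \tag{3.3}$$
Here $(2Ns_1)^{-2HN}\sim(2\pi)^{-2HN}$ and $A_0\to a_0$.

For $m\ne0$, put $w_m=|m|^{1+2H}a_m>0$. Stirling's formula gives $w_m=1+O(m^{-2})$, since the terms of order $1/|m|$ cancel. For $1\le k<N$, the ratio
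$$q_{k,N}=N^{1+2H}A_k/Z(k/N)$$
is the mean of the $w_m$ over $m\equiv k$, with weights proportional to $|m|^{-1-2H}$. Hence $\log q_{k,N}=O(\min(k,N-k)^{-2})$ uniformly. Also $q_{k,N}=q_{N-k,N}\to w_k$ for fixed $k$. By dominated convergence,
$$\prod_{k=1}^{N-1}q_{k,N}\to\Pi^2,\qquad \Pi=\prod_{m=1}^\infty w_m .$$

The function $g(x)=(2\sin\pi x)^{1+2H}Z(x)$ extends to a positive $C^1$ function on $[0,1]$, with $g(0)=g(1)=(2\pi)^{1+2H}$. The trapezoidal rule gives
$$\sum_{k=0}^{N-1}\log g(k/N)=N\int_0^1\log g(x)\,dx+o(1).$$
Since $\int_0^1\log(2\sin\pi x)\,dx=0$ and $\prod_{k=1}^{N-1}2s_k=N$, it follows that
$$\prod_{k=1}^{N-1}Z(k/N)\sim(2\pi N)^{-1-2H}\exp\Bigl(N\int_0^1\log Z(x)\,dx\Bigr).$$
Inserting these relations into (3.3) and using (3.2), we get $K_n\sim C(H)\sigma^{2N}$ with
$$C(H)=4(2\pi)^{-1-2H}|a_0|\,\Pi^2 .$$

It remains to evaluate this constant. At $H=1/2$ we have $K_n=\sigma=1$, so $C(1/2)=1$. Let $\psi=\Gamma'/\Gamma$. Then
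$$\frac{d}{dH}\log\Pi=\sum_{m=1}^\infty\bigl(2\log m-\psi(m-H)-\psi(m+1+H)\bigr).$$
Termwise differentiation is allowed because the terms are $O(m^{-2})$ locally uniformly in $H$. We use the telescoping identity
$$\sum_{m=1}^M\psi(m+x)=(M+x)\psi(M+x)-x\psi(x)-M,$$
the expansion $y\psi(y)=y\log y-\frac12+o(1)$, and Stirling's formula. They show that the series equals $\log(2\pi)-H\psi(-H)+(1+H)\psi(1+H)$. Finally, $\frac d{dH}\log|a_0|=-\psi(-H)-\psi(1+H)$. Altogether,
$$\frac d{dH}\log C(H)=(1+2H)\bigl(\psi(1+H)-\psi(-H)\bigr)=-\pi(1+2H)\cot(\pi H),$$
by the reflection formula for $\psi$. ∎

### 3.2. The best lower bound for the entropy

**Theorem 3.2.** *For every $H\in(0,1)$ and every grid with $n\ge1$ steps,*
$$D(\mathbf t)\ge\sigma^{2(n-1)},\qquad\text{and hence}\qquad\mathbf H(\mathbf t)\ge n\,\mathbf H_\infty(G^H). \tag{3.4}$$
*Moreover, $\kappa_n\sim C(H)\sigma^{2(n+2)}$ as $n\to\infty$, that is,*
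$$\inf_{\mathbf t}\mathbf H(\mathbf t)=n\,\mathbf H_\infty(G^H)+\log\sigma^2-\frac\pi2\int_{1/2}^H(1+2u)\cot(\pi u)\,du+o(1).$$
*In particular, $\sigma^2$ is the largest number that can replace $\sigma_H^2$ in (1.1) for all $n$ and all grids.*

*Proof.* The case $H=1/2$ is trivial. Otherwise, Lemma 3.1 gives $\sqrt{K_{n-1}K_{n+1}}\sim K_n$. By Theorem 2.6, $\kappa_n\sim K_n$ along all integers, which proves the asymptotic formulas.

It follows that $L(x)/x\to\log\sigma^2$. Since $L$ is concave, all its slopes are at least $\log\sigma^2$. Also $\kappa_2=1-\rho_1^2=\operatorname{var}[G_2\mid G_1]\ge\sigma^2$. Thus, for $n\ge2$,
$$\ell(n)\ge L(n)\ge\ell(2)+(n-2)\log\sigma^2\ge(n-1)\log\sigma^2 .$$
The case $n=1$ is immediate. The entropy bound follows from (2.2), (3.2) and $\sigma\le1$. ∎

The next statement shows that (3.4) is a strict improvement of (1.1).

**Proposition 3.3.** *If $H\ne1/2$, then $\sigma^2>\sigma_H^2$.*

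*Proof.* Let $\mathcal M_k$ be the closed span of the $G_j$, $j\le k$. By (2.4), its elements are Wiener integrals over $(-\infty,k]$. Put $\xi=c_H\int_1^2(2-s)^{H-1/2}dW_s$. Then $\xi$ is orthogonal to $G_2-\xi$ and to $\mathcal M_1$, so
$$\sigma^2=\sigma_H^2+\operatorname{dist}^2(G_2-\xi,\mathcal M_1).$$
Suppose that $G_2-\xi\in\mathcal M_1=\mathcal M_0+\mathbb RG_1$. Comparing integrands on $(0,1)$ shows that $(2-s)^{H-1/2}$ is proportional to $(1-s)^{H-1/2}$ there. This forces $H=1/2$. ∎

**Remark 3.4.** Widom's theorem on Toeplitz determinants with a power singularity [11], applied to (3.1), gives $D(0,1,\dots,n)\sim\text{const}\cdot n^{(H-1/2)^2}\sigma^{2n}$. So fractional Gaussian noise has the least possible entropy rate, but its entropy exceeds the infimum by $\frac12(H-\frac12)^2\log n+O(1)$.

### 3.3. Application to local time

Let $\eta=Hd<1$, and let $\mathcal L$ be the local time at zero, up to time $1$, of $d$-dimensional fractional Brownian motion. By [2, Theorem 2.1], the limit
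$$\theta(H,d)=-\lim_{a\to\infty}a^{-1/\eta}\log\mathsf P(\mathcal L\ge a)$$
exists and satisfies
$$(2\pi\sigma_H^2)^{1/(2H)}\theta_0\le\theta(H,d)\le(2\pi)^{1/(2H)}\theta_0,\qquad\theta_0=\eta\Bigl(\frac{(1-\eta)^{1-\eta}}{\Gamma(1-\eta)}\Bigr)^{1/\eta}.$$
By Proposition 3.3, the following lower bound is strictly better when $H\ne1/2$.

**Corollary 3.5.** *If $Hd<1$, then $\theta(H,d)\ge(2\pi\sigma^2)^{1/(2H)}\theta_0$.*

*Proof.* The moment formula [2, Proposition 3.1], together with (2.3) and (3.4), gives
$$\mathsf E\mathcal L^n=\frac{n!}{(2\pi)^{nd/2}}\int_{0<t_1<\dots<t_n<1}\frac{dt_1\cdots dt_n}{\det\operatorname{cov}(B_{t_1},\dots,B_{t_n})^{d/2}}\le\frac{n!\,\Gamma(1-\eta)^n}{(2\pi\sigma^2)^{nd/2}\,\Gamma(1+n(1-\eta))}.$$
Put $A=(2\pi\sigma^2)^{-d/2}\Gamma(1-\eta)(1-\eta)^{\eta-1}$. By Stirling's formula, $\mathsf E\mathcal L^n\le(An^\eta)^ne^{-\eta n+o(n)}$. Markov's inequality with $n=\lfloor(a/A)^{1/\eta}\rfloor$ yields $\theta(H,d)\ge\eta A^{-1/\eta}$, which is the claim. ∎

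## 4. Entropy functionals on arbitrary grids

### 4.1. Sums of powers of correlations

The alternative entropy functionals of [9] are built from the sums
$$F_H^1(m)=\sum_{k=1}^m(2\rho_k)^2,\qquad F_H^2(m)=\sum_{k=1}^m(m-k+1)|2\rho_k|.$$
For an arbitrary grid and $p\in\mathbb N$, define
$$S_p(\mathbf t)=\sum_{j\ne k}|\mathsf EX_jX_k|^p .$$
On the equidistant grid, $S_1=F_H^2(n-1)$, and $S_2/n\to\frac12F_H^1(\infty)$ when $H<3/4$. As with the entropy, fractional Gaussian noise has the extremal rate.

**Theorem 4.1.** *Let $H\in(0,1)$ and $p\in\mathbb N$ be such that $r_p=2\sum_{k\ge1}|\rho_k|^p<\infty$. Then $S_p(\mathbf t)\le nr_p$ for every grid with $n$ steps. No smaller constant works for all $n$.*

*Proof.* Assume $H\neq1/2$. Encode a grid by the word of its step lengths, and use the notation of Lemma A.2 with $\bar a=a$. Lay out a word $v$ to the right of $0$ and put $\Phi(v)=\sum_J\phi_J^{\otimes p}$, summing over its steps. The inner products in (2.6) are nonnegative, so $\Lambda=S_p$ satisfies
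$$\Lambda(uv)=\Lambda(u)+\Lambda(v)+2\langle\Phi(\bar u),\Phi(v)\rangle,\qquad\Lambda(\bar u)=\Lambda(u). \tag{4.1}$$
Therefore
$$\Lambda(u\bar u)+\Lambda(\bar vv)-2\Lambda(uv)=2\|\Phi(\bar u)-\Phi(v)\|^2\ge0,$$
which is condition (a) of Lemma A.2.

By (2.1), the correlation between increments over steps of fixed lengths tends to zero as their distance grows. So, for fixed $a$ and $v$,
$$S_p(\bar va^{2m}v)=S_p(a^{2m})+o(m)=2mr_p+o(m).$$
This is condition (b) with $e(a)=r_p$. It also shows that the constant is sharp. ∎

### 4.2. Variance of linear combinations

The same method gives, for $H>1/2$, the best constant uniform in $n$ in the variance form of local nondeterminism. Put
$$\gamma_H=\varphi(\tfrac12)=8\pi^{-1-2H}\sin(\pi H)\,\Gamma(2H+1)\bigl(1-2^{-1-2H}\bigr)\zeta(1+2H).$$

**Theorem 4.2.** *If $H>1/2$, then for every grid and all real $x_1,\dots,x_n$,*
$$\operatorname{var}\Bigl(\sum_{k=1}^nx_kX_k\Bigr)\ge\gamma_H\sum_{k=1}^nx_k^2 .$$
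*If $H<1/2$, the reverse inequality holds. In both cases $\gamma_H$ is the best constant independent of $n$.*

*Proof.* Now a letter is a pair $a=(\Delta,x)$ of a step length and a coefficient, and $\bar a=(\Delta,-x)$. Let $Q(w)$ be the variance associated with the word $w$. Put $\Lambda=-\varepsilon Q$ and $\Phi(v)=\sum_Jx_J\phi_J$. By (2.6), relation (4.1) holds again, and so does condition (a).

The density $\varphi$ is continuous at $1/2$. By Fejér's theorem,
$$\frac{Q((\bar aa)^m)}{2m}=x^2\sum_{|k|<2m}\Bigl(1-\frac{|k|}{2m}\Bigr)(-1)^k\rho_{|k|}\to\gamma_Hx^2 .$$
Attaching the fixed words $\bar v$ and $v$ changes $\sqrt Q$ by a bounded amount. Hence condition (b) holds with $e(a)=-\varepsilon\gamma_Hx^2$. Lemma A.2 gives both inequalities, and the words $(\bar aa)^m$ show that they are sharp. ∎

## Appendix A. Two auxiliary inequalities

### A.1. Hua's determinant inequality

The following is a block form of the inequality in [7]. Empty matrices have determinant $1$.

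**Lemma A.1.** *Let $A_-$ and $A_+$ be positive definite matrices of orders $p,q\ge0$. Let $P_-$ and $P_+$ be real matrices of sizes $m\times p$ and $m\times q$, and let $\varepsilon\in\{-1,1\}$. Put*
$$M=\begin{pmatrix}A_-&\varepsilon P_-^\top P_+\\ \varepsilon P_+^\top P_-&A_+\end{pmatrix},\qquad M_\pm=\begin{pmatrix}A_\pm&\varepsilon P_\pm^\top P_\pm\\ \varepsilon P_\pm^\top P_\pm&A_\pm\end{pmatrix}.$$
*If $M_-$ and $M_+$ are positive definite, then $(\det M)^2\ge\det M_-\det M_+$. Equality implies that $P_-$ and $P_+$ have the same column space.*

*Proof.* Let $U=P_-A_-^{-1}P_-^\top$ and $V=P_+A_+^{-1}P_+^\top$. Positivity of $M_\pm$ implies that $A_\pm-P_\pm^\top P_\pm$ is positive definite. So the eigenvalues of $U$ and $V$ lie in $[0,1)$.

Taking a Schur complement gives $\det M=\det A_-\det A_+\det(I-UV)$, and similarly for $M_\pm$. The claim thus reduces to
$$\det(I-UV)^2\ge\det(I-U^2)\det(I-V^2).$$
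Expanding both sides verifies Hua's identity
$$(I-VU)(I-U^2)^{-1}(I-UV)=(I-V^2)+(U-V)(I-U^2)^{-1}(U-V).$$
On the right, the first term is positive definite. The second is positive semidefinite and vanishes only when $U=V$. Taking determinants proves the inequality, with equality only for $U=V$. The ranges of $U$ and $V$ are the column spaces of $P_-$ and $P_+$. ∎

### A.2. Chessboard estimate

Consider finite words in an alphabet with an involution $a\mapsto\bar a$. For $w=a_1\cdots a_n$, put $\bar w=\bar a_n\cdots\bar a_1$. The next lemma and its doubling argument are an abstract version of the chessboard estimate in [6, Section 3].

**Lemma A.2.** *Let $\Lambda$ be a real function on words that vanishes on the empty word, and let $e$ be a real function on letters. Suppose that for all words $u,v$ (possibly empty) and all letters $a$:*

*(a) $2\Lambda(uv)\le\Lambda(u\bar u)+\Lambda(\bar vv)$;*

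*(b) $\limsup_{m\to\infty}\Lambda(\bar v(\bar aa)^mv)/(2m)\le e(a)$.*

*Then $\Lambda(a_1\cdots a_n)\le\sum_{k=1}^ne(a_k)$.*

*Proof.* Fix $a$ and $v$, and put $y_m=\Lambda(\bar v(\bar aa)^mv)-\Lambda(\bar vv)$. Condition (a) with $u=\bar v(\bar aa)^m$ gives $2y_m\le y_{2m}$. Iterating and using (b), we get $y_1\le2e(a)$. For $w=av$ this reads
$$\Lambda(\bar ww)\le2e(a)+\Lambda(\bar vv).$$
By induction, $\Lambda(\bar ww)\le2\sum_ke(a_k)$ for $w=a_1\cdots a_n$. Finally, (a) with empty $u$ gives $2\Lambda(w)\le\Lambda(\bar ww)$. ∎
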